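# Satisfiability for Type PDL over Concrete Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Type PDL (τPDL) adds to Propositional Dynamic Logic capability statements and process types $\varphi\Rightarrow\psi$, given by a precondition and an effect. In its standard semantics, the processes that make up a type may contain tests and other types, and satisfiability is ExpTime-complete. We ask what happens when a type collects only the concrete processes, i.e. the sequences of atomic actions, that meet its specification. We assume infinitely many atomic actions. Satisfiability then becomes $\Sigma^1_1$-complete, and $\Pi^0_1$-complete without iteration, already for formulas that name no action and nest types to depth two. We give a decision procedure for the formulas in which no existentially used type contains another type. For these formulas, at nesting depth $k\ge1$, the problem is $(2k+1)$-ExpTime-complete. In particular, it is 3-ExpTime-complete for formulas without nested types. It is ExpTime-complete when all preconditions and effects are propositional.

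## 1 Introduction

Propositional Dynamic Logic (PDL) has an ExpTime-complete satisfiability problem [FL79, HKT00]. This depends on its programs being regular. Adding the single program $\{a^nba^n\mid n\ge0\}$ makes the logic highly undecidable [HPS83].

Hartonas introduced τPDL [Har13, Har14] to describe services that publish the preconditions and effects of their actions and keep the actions themselves private. The term $\varphi\Rightarrow\psi$ stands for the processes that, started at any $\varphi$-state, can end only at $\psi$-states. Kritsimallis and Refanidis [KR19] gave an ExpTime tableau algorithm for the system without its backwards operator. Their treatment of types rests on the identity

$$\varphi\Rightarrow\psi\;=\;(\neg\varphi)\Omega+\Omega\psi,\qquad\text{where }\Omega=\mathtt{tt}\Rightarrow\mathtt{tt}.$$

The identity holds because a process may contain tests. Any action followed by the test $\psi$ has type $\varphi\Rightarrow\psi$, since the test discards the unsuccessful outcomes. Thus a coin toss that may land heads already contributes a transition to the type $\mathtt{tt}\Rightarrow\mathit{heads}$. A service cannot discard outcomes in this way. It is therefore natural to ask: *is τPDL still decidable when a type consists only of the sequences of atomic actions that meet its specification?*

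We call this the *concrete* semantics, and we know of no earlier study of it. With infinitely many atomic actions, the answer is as follows. A formula is *tame* if none of its existentially used types contains another type (Definition 2.1).

| Formulas | Satisfiability in concrete models |
|---|---|
| propositional preconditions and effects | ExpTime-complete |
| no nested types | 3-ExpTime-complete |
| tame, nesting depth at most $k$ (fixed $k\ge1$) | $(2k+1)$-ExpTime-complete |
| tame | Tower-complete |
| iteration-free (already at depth two) | $\Pi^0_1$-complete |
| all (already at depth two) | $\Sigma^1_1$-complete |

The upper bounds allow capability statements, and the lower bounds do not use them. In the standard semantics every row is in ExpTime [KR19].

The closest operator that we know outside τPDL is Wang's knowing-how modality [Wan15]. It asserts that some strongly executable sequence of actions leads from all $\varphi$-states to $\psi$-states. Its satisfiability problem was recently shown to be NP-complete [ABC⁺26]. That modality states that a suitable sequence exists, whereas a type is a program and lets a formula follow all suitable sequences. We borrow from that literature the use of fresh actions as witnesses [Wan15, ACC⁺23].

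For undecidability, we store a recursive grammar rule in the effect of a type, much as categorial grammars store rules in the categories of letters [BGS60]. This recovers the program of [HPS83], and the tiling argument that follows is adapted from [HKT00, Chapter 9]. For tame formulas, we show that each type can be replaced by a regular language. Finding this language costs one exponential for filtration and another for complementation. We prove that both are necessary at every level of nesting, using counters in the style of Stockmeyer [Sto74].

Section 2 gives the language and its concrete semantics, and Section 3 proves undecidability. Section 4 describes the algorithm for tame formulas. Section 5 proves it sound and complete and establishes matching complexity bounds. Section 6 closes with open questions.

## 2 Type PDL and Preliminaries

### 2.1 Syntax and Intuitive Semantics

Fix countably infinite sets $\mathsf{AtF}$ of atomic formulas and $\mathsf{AtP}$ of atomic programs, and a countable set of agents. The language is that of [KR19], with $\mathtt{tt}$ taken as a constant:

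$$\varphi::=p\mid\mathtt{tt}\mid\neg\varphi\mid\forall A.\varphi\mid\mathcal C_\imath A\qquad\qquad A::=a\mid\varphi\mid\varphi\Rightarrow\varphi\mid AA\mid A+A\mid A^*$$

Here $\forall A.\varphi$ is the box of PDL, a formula used as a program is a test, and $\mathcal C_\imath A$ says that agent $\imath$ is able to perform $A$. We put $\exists A.\varphi=\neg\forall A.\neg\varphi$ and $\varphi\to\psi=\forall\varphi.\psi$, and derive $\mathtt{ff}$, $\wedge$ and $\vee$ as usual.

A *type* is a term $\varphi\Rightarrow\psi$, with precondition $\varphi$ and effect $\psi$. A *basic* term is an atomic program or a type. The *depth* of an expression is its nesting depth of $\Rightarrow$, and a type of depth one is *flat*. Inputs are measured by their number of symbols.

**Definition 2.1.** Every occurrence of a formula or program in a formula $\xi$ has a *sign*. The formula $\xi$ is positive. The sign changes when we pass to the argument of $\neg$, to the program $A$ of $\forall A.\varphi$ or $\mathcal C_\imath A$, or to the precondition of a type. In all other cases it is inherited. We call $\xi$ *tame* if every type with a positive occurrence in it is flat.

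A type $T$ is positive in $\exists T.p$ and negative in $\forall T.p$, so the positive occurrences are the existential uses. Every formula of depth at most one is tame.

### 2.2 Concrete Relational Semantics

**Definition 2.2.** A *concrete model* $\mathcal M$ consists of a nonempty set $W$, a relation $R_a\subseteq W^2$ for each $a\in\mathsf{AtP}$, a valuation, and a set $\imath(w)\subseteq W^2$ for each agent $\imath$ and state $w$. The PDL constructs have their usual truth sets $[\![\varphi]\!]$ and relations $R_A$. For a word $u\in\mathsf{AtP}^*$, the relation $R_u$ is the composition of the relations of its letters. For $T=\varphi\Rightarrow\psi$ we put

$$L(T)=\{u\in\mathsf{AtP}^*\mid R_u([\![\varphi]\!])\subseteq[\![\psi]\!]\},\qquad R_T=\bigcup_{u\in L(T)}R_u.\tag{1}$$

For basic $B$, the statement $\mathcal C_\imath B$ holds at $w$ iff $R_B\subseteq\imath(w)$. The remaining capability statements are given by

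$$\mathcal C_\imath\varphi\equiv\mathtt{tt},\quad\mathcal C_\imath(AB)\equiv\mathcal C_\imath A\wedge\forall A.\mathcal C_\imath B,\quad\mathcal C_\imath(A+B)\equiv\mathcal C_\imath A\wedge\mathcal C_\imath B,\quad\mathcal C_\imath A^*\equiv\forall A^*.\mathcal C_\imath A.\tag{2}$$

In the standard semantics, $u$ in (1) ranges instead over $\Sigma^+$, where $\Sigma$ consists of all atomic programs, tests and types. The equivalences (2) hold there too [KR19, Table 1 and Lemma 2.7]. Unless we say otherwise, satisfiability of τPDL formulas refers to concrete models.

**Remark 2.3.** Standard models obey a normality condition: $\imath(w)$ is the union of the relations $R_B\subseteq\imath(w)$ with $B$ basic. By induction on expressions, replacing each $\imath(w)$ by this union changes no interpretation in a concrete model. Imposing the condition would therefore not affect satisfiability.

**Proposition 2.4.** *A formula $\xi$ that is satisfiable in the standard semantics is satisfiable in a concrete model.*

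*Proof.* Take a standard model of $\xi$. Reinterpret the atomic programs absent from $\xi$ so that they enumerate the original relations of the members of $\Sigma$. The words over $\mathsf{AtP}$ now denote exactly the relations that $\Sigma^+$ denoted before. By induction, every subexpression of $\xi$ keeps its meaning. ∎

**Example 2.5.** The converse fails for $\exists a.q\wedge\forall(\mathtt{tt}\Rightarrow q).\mathtt{ff}$. This formula has no standard model, because the process $aq$ has type $\mathtt{tt}\Rightarrow q$. Now take a state with two $a$-successors, let $q$ hold at just one of these successors, and add no other transitions. Only $\varepsilon$ and $a$ denote nonempty relations, and neither belongs to $L(\mathtt{tt}\Rightarrow q)$. The formula therefore holds at the first state.

### 2.3 Preliminaries

We write APDL for PDL whose programs are finite automata over atomic programs and tests. The *size* of a finite set of APDL formulas is the number of its distinct subformulas plus the total size of its automata. We use four known facts.

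**(F1)** For a finite set $\Gamma\cup\{\varphi\}$ of APDL formulas of size $m$, one can decide in time $2^{\mathrm{poly}(m)}$ whether $\varphi$ holds somewhere in a model in which $\Gamma$ holds everywhere [HS85, HKT00].

**(F2)** A set of APDL formulas of size $m$ has a closure $F$, computable in time $\mathrm{poly}(m)$, with the filtration property. That is, the truth of the formulas of $F$ is preserved if we identify the states of a model that agree on $F$ and take the images of its transitions [FL79, HS85].

**(F3)** A tile system is a finite set of tiles with horizontal and vertical compatibility relations. Whether it tiles $\mathbb N^2$ is $\Pi^0_1$-complete [Ber66]. Whether it does so with a given tile occurring infinitely often in the first column is $\Sigma^1_1$-complete [Hrl85].

**(F4)** Let $\exp_0(n)=n$ and $\exp_{j+1}(n)=2^{\exp_j(n)}$. Alternating space $\exp_j(\mathrm{poly}(n))$ equals $(j+1)$-ExpTime [CKS81].

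The class Tower consists of the problems solvable in time $\exp_{e(n)}(1)$ for some elementary function $e$. Completeness for it refers to elementary reductions [Sch16].

## 3 Undecidability

No type can mention itself, so (1) is a well-founded definition. Nevertheless, the words of an outer type are also candidates for membership in the types nested inside it, and this creates recursion. For atomic formulas $s,x,y,z$, define

$$\mathsf X=s\Rightarrow x,\qquad\mathsf Y=s\Rightarrow y,\qquad\mathsf B=s\Rightarrow(x\wedge z),\qquad\mathsf A=s\Rightarrow(y\wedge\forall\mathsf X.\forall\mathsf Y.x).$$

**Lemma 3.1.** *In every concrete model, $R_{\mathsf A}^nR_{\mathsf B}R_{\mathsf A}^n\subseteq R_{\mathsf X}$ for all $n\ge0$.*

*Proof.* Clearly $L(\mathsf B)\subseteq L(\mathsf X)$ and $L(\mathsf A)\subseteq L(\mathsf Y)$. Let $u\in L(\mathsf A)$, $v\in L(\mathsf X)$ and $u'\in L(\mathsf Y)$. A path labelled $uvu'$ from an $s$-state satisfies $\forall\mathsf X.\forall\mathsf Y.x$ after $u$, so it ends at an $x$-state. Hence $L(\mathsf A)L(\mathsf X)L(\mathsf A)\subseteq L(\mathsf X)$, and the claim follows by induction on $n$. ∎

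Let $\mathcal D$ be the tree $\{a,b\}^*$ with transitions $u\xrightarrow{a}ua$ and $u\xrightarrow{b}ub$. In it, $s$ holds only at $\varepsilon$, $y$ only at $a$, $z$ only at $b$, and $x$ exactly at the words $a^nba^n$.

**Lemma 3.2.** *Let $\mathcal N$ be a model with only $a$- and $b$-transitions and no $s$-state. In the disjoint union of $\mathcal N$ and $\mathcal D$, we have $R_{\mathsf A}=R_a$, $R_{\mathsf B}=R_b$ and $R_{\mathsf X}=\bigcup_nR_{a^nba^n}$.*

*Proof.* Words outside $\{a,b\}^*$ denote the empty relation. A word $u\in\{a,b\}^*$ belongs to $L(s\Rightarrow\psi)$ iff the node $u$ of $\mathcal D$ satisfies $\psi$. This settles $\mathsf X$ and $\mathsf B$, and gives $R_{\mathsf Y}=R_a$. The $\mathsf{XY}$-successors of the node $a$ are the nodes $a^{n+1}ba^{n+1}$, which satisfy $x$. So the effect of $\mathsf A$ holds at the node $a$ and at no other node. ∎

**Theorem 3.3.** *Satisfiability in concrete models is $\Sigma^1_1$-complete. For iteration-free formulas it is $\Pi^0_1$-complete. Both lower bounds hold for formulas without atomic programs or capability statements whose only types are $\Omega,\mathsf A,\mathsf B,\mathsf X,\mathsf Y$.*

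*Proof.* Given a tile system, regard its tiles as atomic formulas. Let $H_t$ and $V_t$ be the disjunctions of the tiles allowed to the right of $t$ and above $t$, respectively. We use three more atomic formulas $f,l,e$, for "first", "last" and "even". Let $\vartheta$ say that exactly one tile holds and that, for all tiles $t$,

1. $\neg l\to(\exists\mathsf A.\mathtt{tt}\wedge\forall\mathsf A.\neg f)$ and $l\to(\exists\mathsf B.\mathtt{tt}\wedge\forall\mathsf B.f)$;
2. $e\to(\forall\mathsf A.e\wedge\forall\mathsf B.\neg e)$ and $\neg e\to(\forall\mathsf A.\neg e\wedge\forall\mathsf B.e)$;
3. $\forall\mathsf X.\neg l$ and $f\to\forall\mathsf{XA}.l$;
4. $(t\wedge e)\to(\forall\mathsf X.H_t\wedge\forall\mathsf{XA}.V_t)$ and $(t\wedge\neg e)\to(\forall\mathsf X.V_t\wedge\forall\mathsf{XA}.H_t)$.

With $S=(\neg l)\mathsf A+l\mathsf B$ and a distinguished tile $t_0$, put

$$\xi=f\wedge l\wedge e\wedge\forall\Omega.\vartheta,\qquad\xi'=\xi\wedge\forall\Omega.\exists SS^*.\big(t_0\wedge((e\wedge f)\vee(\neg e\wedge l))\big).$$

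For $0\le i\le j$, let $g(j,i)$ be the cell $(i,j-i)$ if $j$ is even, and the cell $(j-i,i)$ if $j$ is odd. This enumerates $\mathbb N^2$. For even $j$, the right and upper neighbours of $g(j,i)$ are $g(j+1,j-i)$ and $g(j+1,j-i+1)$. For odd $j$ the two are exchanged.

Suppose that $\xi$ holds at a state. Since $R_\Omega$ is reachability, item 1 gives an infinite $S$-path from that state, and $\vartheta$ holds all along it. Cut the path into segments after each $l$-state. We claim that segment $j$ consists of exactly $j+1$ states $w_{j,0},\dots,w_{j,j}$.

This is clear for $j=0$. Assume it for $j$. If $w_{j+1,m}$ exists and $m\le j$, then it is an $\mathsf X$-successor of $w_{j,j-m}$ by Lemma 3.1. By item 3 it satisfies $\neg l$, so $w_{j+1,m+1}$ exists. Finally, $w_{j+1,j+1}$ is an $\mathsf{XA}$-successor of $w_{j,0}$ and so satisfies $l$. This proves the claim.

Along the path, $f$ holds exactly at the states $w_{j,0}$, and $e$ holds exactly in the even segments. By item 4, placing the tile of $w_{j,i}$ on $g(j,i)$ gives a tiling. If $\xi'$ holds, we can choose the path so that $t_0$ occurs infinitely often in the first column.

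Conversely, given a tiling, let $\mathcal N$ be the path with transitions $w_{j,i}\xrightarrow{a}w_{j,i+1}$ for $i<j$ and $w_{j,j}\xrightarrow{b}w_{j+1,0}$, labelled as just described. Add $\mathcal D$. By Lemma 3.2, the only $\mathsf X$-successor of $w_{j,i}$ is $w_{j+1,j-i}$, and its only $\mathsf{XA}$-successor is $w_{j+1,j-i+1}$. So $\xi$ holds at $w_{0,0}$, and so does $\xi'$ if the tiling is recurrent. Both lower bounds now follow from (F3).

For the upper bounds, use a first-order language with a sort of states and a sort of processes. It has a ternary transition predicate, constants for the atomic programs of the input, and predicates for its atomic formulas and capability assignments. Two axioms say that the relations denoted by processes include the identity and are closed under composition. With a process variable in place of $u$ in (1), every iteration-free formula has a first-order translation.

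A concrete model yields a first-order model with process sort $\mathsf{AtP}^*$. Conversely, a countable first-order model becomes a concrete model once unused atomic programs name all its processes. So iteration-free satisfiability is in $\Pi^0_1$.

With iteration, the translation lies in $L_{\omega_1\omega}$, and the Löwenheim–Skolem theorem again gives countable models. The existence of a countable model, together with interpretations obeying the semantic clauses, is a $\Sigma^1_1$ statement. ∎

In particular, the valid formulas are not recursively enumerable. The formula $\xi$ fails to be tame at just one occurrence, namely $\exists\mathsf A.\mathtt{tt}$. The next result shows that restoring the propositional tests does not restore decidability.

**Proposition 3.4.** *If the words in (1) may also contain propositional tests, satisfiability is still $\Sigma^1_1$-hard, and $\Pi^0_1$-hard without iteration.*

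*Proof.* Take a third atomic program $c$. In the four types, replace $s$ by $\exists c.s$, and $x,y,z$ by $\forall c.x,\forall c.y,\forall c.z$. Lemma 3.1 and the extraction of a tiling are unchanged.

For the converse, we replace $\mathcal D$. For each state $w$ of the path $\mathcal N$, add a copy of the path from $w$ onwards, with the same valuation. Give the state of this copy reached by the word $u$ a new terminal $c$-successor, with the valuation of the node $u$ of $\mathcal D$. Then $\exists c.s$ holds exactly at the first states of the copies.

Consider a $c$-free process that can be executed from some nonterminal state. It can also be executed from the first state of a copy. It therefore has type $\mathsf X$, $\mathsf Y$ or $\mathsf B$ exactly when deleting its tests leaves a word $a^nba^n$, $a$ or $b$, respectively. Executions that use $c$ end at terminal states, where $\forall c.x$ holds. Hence the effect of $\mathsf A$ holds at every state of a copy reached by the word $a$, and the process has type $\mathsf A$ exactly when deleting its tests leaves $a$. No process containing $c$ can be executed in $\mathcal N$, so on $\mathcal N$ the relations are those of Lemma 3.2. ∎

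## 4 The Satisfiability Algorithm for Tame Formulas

### 4.1 Basic Definitions

Fix a tame formula $\xi$ of length $n$. Using (2), we rewrite it so that capability statements apply only to basic terms. This preserves tameness, does not increase the depth, and creates $O(n)$ new distinct subformulas. Repeated subformulas are stored only once.

Let $P$ be the set of atomic programs of $\xi$. For each flat type $T$ of $\xi$, choose a fresh atomic program $c_T$, its *name*. Put $c_a=a$ for $a\in P$, and let $\Delta$ be the set of all these names. For each agent $\imath$ of $\xi$ and each $d\in\Delta$, choose a fresh atomic formula $\kappa_{\imath,d}$.

For a subformula $\varphi$ without types, let $\varphi^\circ$ result from replacing each $\mathcal C_\imath a$ by $\kappa_{\imath,a}$. Put

$$\Gamma=\{\varphi^\circ\to\forall c_T.\psi^\circ\mid T=\varphi\Rightarrow\psi\text{ is a flat type of }\xi\}.$$

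A *$\Gamma$-model* is a Kripke model over $\Delta$ in which $\Gamma$ holds everywhere. A letter of $\Delta$ is *live* if it labels a transition in some $\Gamma$-model. Every $a\in P$ is live.

**Definition 4.1.** We extend $(\cdot)^\circ$ to all subexpressions of $\xi$ by recursion. Put $K_a=\{a\}$ and, for $T=\varphi\Rightarrow\psi$,

$$K_T=\{u\in\Delta^*\mid R_u([\![\varphi^\circ]\!])\subseteq[\![\psi^\circ]\!]\text{ in every }\Gamma\text{-model}\}.$$

For basic $B$, the program $B^\circ$ denotes $\bigcup_{u\in K_B}R_u$, and

$$(\mathcal C_\imath B)^\circ=\bigwedge\{\kappa_{\imath,d}\mid d\in K_B\cap\Delta\text{ is live}\}.$$

The translation commutes with all other constructs.

Whenever $B$ has a name, we have $c_B\in K_B$. The following lemma shows, by induction on depth, that $\xi^\circ$ can be written in APDL.

**Lemma 4.2.** *Let $T=\varphi\Rightarrow\psi$, and suppose that $\Gamma\cup\{\varphi^\circ,\psi^\circ\}$ is a set of APDL formulas of size at most $m$, where $m\ge n$. Then a deterministic automaton for $K_T$ can be computed in time $\exp_2(\mathrm{poly}(m))$.*

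*Proof.* Let $F$ be the closure of this set. The *profile* of a state is the set of formulas of $F$ true at it. Form a model $\mathcal G$ whose states are the profiles occurring in $\Gamma$-models. It has a $d$-transition between two profiles if some $\Gamma$-model has one between states with these profiles. By (F1), $\mathcal G$ is computable in time $2^{\mathrm{poly}(m)}$.

Choose a witnessing $\Gamma$-model for each state and each transition of $\mathcal G$. Then $\mathcal G$ is the filtration of their disjoint union. By (F2), it is a $\Gamma$-model in which every state is its own profile. Moreover, every path of a $\Gamma$-model maps to a path of $\mathcal G$ with the same label and profiles.

Thus $u\notin K_T$ iff $u$ labels a path of $\mathcal G$ from a profile containing $\varphi^\circ$ to one omitting $\psi^\circ$. Determinize this automaton and complement it. ∎

### 4.2 The Algorithm

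1. Rewrite $\xi$ by (2), form $\Delta$ and $\Gamma$, and find the live letters by (F1).
2. For the types $T$ of $\xi$, in order of increasing depth, compute an automaton for $K_T$ by Lemma 4.2.
3. Using (F1), accept iff $\xi^\circ$ holds at a state of some $\Gamma$-model.

### 4.3 Examples

For the formula of Example 2.5, with $T=\mathtt{tt}\Rightarrow q$, we get $\Delta=\{a,c_T\}$ and $K_T=\Delta^*c_T$. The translation is $\exists a.q\wedge\forall(a+c_T)^*c_T.\mathtt{ff}$. It has a $\Gamma$-model without $c_T$-transitions, so the algorithm accepts.

Now let $T_1=p\Rightarrow q$, $T_2=q\Rightarrow r$ and $T_3=p\Rightarrow r$, and consider $\exists T_1T_2.\mathtt{tt}\wedge\forall T_3.\mathtt{ff}$. Here $K_{T_1}K_{T_2}\subseteq K_{T_3}$, which is the composition rule for Hoare triples. The algorithm therefore rejects.

## 5 Correctness and Complexity

### 5.1 Soundness

**Theorem 5.1 (Soundness).** *If $\xi^\circ$ holds at a state of a $\Gamma$-model, then $\xi$ is satisfiable.*

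*Proof.* Take the disjoint union of the following $\Gamma$-models:

- one that satisfies $\xi^\circ$ at some state;
- for each live letter, one in which that letter labels a transition;
- for each type $T$ of $\xi$ and each $u\in\Delta^*\setminus K_T$, one witnessing $u\notin K_T$.

Unravel the union from every state. The resulting forest is a $\Gamma$-model with the same witnesses, and distinct words denote disjoint relations in it. Make it a concrete model by leaving the atomic programs outside $\Delta$ empty and setting, for the agents of $\xi$,

$$\imath(w)=W^2\setminus\bigcup\{R_d\mid d\in\Delta,\ w\not\models\kappa_{\imath,d}\}.$$

We show by induction that every subexpression of $\xi$ has the same meaning as its translation. Only types and capability statements need an argument.

For a type $T$, we have $K_T\subseteq L(T)$ because the forest is a $\Gamma$-model. The witnesses give $L(T)\cap\Delta^*\subseteq K_T$. All other words denote the empty relation, so $R_T=R_{T^\circ}$.

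For $\mathcal C_\imath B$, we know that $R_B=\bigcup_{u\in K_B}R_u$. This relation meets $R_d$ exactly when $d\in K_B$ and $d$ is live. Hence $R_B\subseteq\imath(w)$ iff $w\models(\mathcal C_\imath B)^\circ$. ∎

### 5.2 Completeness

**Theorem 5.2 (Completeness).** *If the tame formula $\xi$ is satisfiable, then $\xi^\circ$ holds at a state of a $\Gamma$-model.*

*Proof.* Let $\mathcal M$ be a concrete model of $\xi$. Define a Kripke model $\mathcal M'$ on the same states, keeping the atomic symbols of $\xi$ unchanged. Interpret $c_T$ as $R_T^{\mathcal M}$, and let $\kappa_{\imath,d}$ hold at $w$ iff $R_d^{\mathcal M'}\subseteq\imath(w)$. A subformula without types means in $\mathcal M$ what its translation means in $\mathcal M'$. So $\mathcal M'$ is a $\Gamma$-model.

For an occurrence $Z$ of a formula or program in $\xi$, write $Z^{\mathcal M}$ for its interpretation. We prove by induction that

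$$Z^{\mathcal M}\subseteq(Z^\circ)^{\mathcal M'}\ \text{ if }Z\text{ is positive},\qquad Z^{\mathcal M}\supseteq(Z^\circ)^{\mathcal M'}\ \text{ if }Z\text{ is negative}.$$

Each PDL construct is monotone in the arguments that inherit its sign and antitone in the others. Four cases remain.

*A positive type $T$.* By tameness, $T$ is flat. Since $c_T\in K_T$, we have $R_T^{\mathcal M}=R_{c_T}^{\mathcal M'}\subseteq R_{T^\circ}^{\mathcal M'}$.

*A negative type $T=\varphi\Rightarrow\psi$.* Here $\varphi$ is positive and $\psi$ is negative. For $u\in K_T$, the induction hypothesis gives

$$R_u^{\mathcal M'}([\![\varphi]\!]^{\mathcal M})\subseteq R_u^{\mathcal M'}([\![\varphi^\circ]\!]^{\mathcal M'})\subseteq[\![\psi^\circ]\!]^{\mathcal M'}\subseteq[\![\psi]\!]^{\mathcal M}.$$

By (1), $R_u^{\mathcal M'}$ is a union of relations $R_v^{\mathcal M}$ with $v\in\mathsf{AtP}^*$. The displayed inclusion puts each such $v$ in $L(T)$. Hence $R_u^{\mathcal M'}\subseteq R_T^{\mathcal M}$.

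*A positive statement $\mathcal C_\imath B$.* Here $B$ is negative. If $R_B^{\mathcal M}\subseteq\imath(w)$, then every letter $d\in K_B$ satisfies $R_d^{\mathcal M'}\subseteq R_{B^\circ}^{\mathcal M'}\subseteq R_B^{\mathcal M}\subseteq\imath(w)$. So $\kappa_{\imath,d}$ holds at $w$.

*A negative statement $\mathcal C_\imath B$.* Here $B$ is positive, so it has a name. Suppose that $(\mathcal C_\imath B)^\circ$ holds at $w$. If $c_B$ is live, then $\kappa_{\imath,c_B}$ holds at $w$. Otherwise $R_B^{\mathcal M}$ is empty. In both cases $R_B^{\mathcal M}\subseteq\imath(w)$.

Since $\xi$ is positive, the theorem follows. ∎

### 5.3 Complexity

**Theorem 5.3.** *For each fixed $k\ge1$, satisfiability of tame formulas of depth at most $k$ is in $(2k+1)$-ExpTime. For all tame formulas it is in Tower. For formulas whose preconditions and effects are propositional, it is ExpTime-complete.*

*Proof.* By Lemma 4.2, each level of nesting raises the size bound from $m$ to $\exp_2(\mathrm{poly}(m))$. Thus $\xi^\circ$ is computed in time $\exp_{2k}(\mathrm{poly}(n))$, and step 3 adds one exponential. For unbounded depth, the total time is a tower of height $O(n)$.

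Suppose that all preconditions and effects are propositional. In Lemma 4.2 we may then use the following model $\mathcal G$. Its states are all valuations of the atomic formulas of $\xi$. Each $a\in P$ relates all pairs, and $c_{\varphi\Rightarrow\psi}$ relates $v$ to $v'$ unless $v\models\varphi$ and $v'\not\models\psi$. This is a $\Gamma$-model, and every path of a $\Gamma$-model maps to it.

The image of a set of states under a letter is empty, or everything, or the truth set of an effect. So the reachable part of the subset construction has $O(n)$ states. Hence $\xi^\circ$ has polynomial size and is computed in exponential time, and (F1) gives the upper bound. Hardness is inherited from PDL. ∎

### 5.4 Lower Bounds

Fix $k\ge1$ and $n\ge2$. Put $N_0=n$ and $N_{j+1}=N_j2^{N_j}$, so that $N_j\ge\exp_j(n)$. We shall construct a type of depth $k$ that measures the distance $N_{2k}$ along suitable paths.

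A *track* is a finite or infinite sequence of bits. The *$N$-clock from position $i$* is the track that, from $i$ onwards, equals 1 exactly at $i+N-1,i+2N-1,\dots$. These positions are its *ticks*, and each tick ends a *block*.

Tracks $(t,b,b^+,t')$ *count from $i$* if $b$ is zero from $i$ through the first tick of $t$ and, for $p\ge i$,

$$b^+(p)=b(p)\oplus c(p),\qquad t'(p)=t(p)\wedge b(p)\wedge c(p).$$

Here the carry is given by $c(i)=1$ and $c(p+1)=t(p)\vee(b(p)\wedge c(p))$. A deterministic automaton of constant size can check these conditions.

**Lemma 5.4.** *Let $t$ be the $N$-clock from $i$. From $i$ onwards, there is exactly one triple $(b,b^+,t')$ such that the four tracks count from $i$ and $b(p+N)=b^+(p)$ whenever both positions exist. In it, block $\ell\ge0$ of $b$ spells $\ell\bmod2^N$, least significant bit first, and $t'$ is the $N2^N$-clock from $i$.*

*Proof.* The conditions determine the tracks position by position. In each block, $b^+$ spells the value of $b$ plus one, modulo $2^N$, and this is copied to the next block of $b$. The track $t'$ ticks at the end of a block iff that block of $b$ consists of ones. ∎

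The *ruler* is the infinite word with tracks $t_0,\dots,t_{2k}$ and $b_j,b_j^+$ for $1\le j\le2k$, defined as follows. The track $t_0$ is the $N_0$-clock from 0, and $(b_{j+1},b^+_{j+1},t_{j+1})$ is obtained from $t_j$ by Lemma 5.4. Thus $t_j$ is the $N_j$-clock from 0.

From now on, $P$ is the alphabet of these $(6k+1)$-bit vectors. We regard its letters as atomic programs and also write $P$ for their sum. A finite word over $P$ is *$j$-correct* if its tracks of index at most $j$ agree with those of some factor of the ruler.

Let $\mathcal U$ be the disjoint union of all countable $P$-labelled trees with valuations, one from each isomorphism class. We view it as a concrete model with no other transitions. Since $\mathcal U$ is a forest, a type $T$ relates the ends of a path in it iff the label of that path is in $L(T)$.

**Definition 5.5.** A program $E$ *measures level $j$* if the following hold for all paths with $j$-correct labels.

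- (M1) In every concrete model, $E$ relates the ends of such a path if its length is $N_j$.
- (M2) In $\mathcal U$, $E$ relates the ends of such a path only if its length is $N_j$.

The program $E_0=P^n$ measures level 0. To go higher, we use *linked automata*. A linked automaton is a nondeterministic finite automaton over $P$, with parallel transitions allowed, together with a binary relation $D$ on its transitions. It *$N$-accepts* a word if it has an accepting run $\tau_0\cdots\tau_{m-1}$ on it such that $(\tau_p,\tau_{p+N})\in D$ whenever $p+N<m$. Such an automaton can guess extra tracks, record them in its transitions, and compare them at distance $N$.

**Lemma 5.6.** *Let $j'\in\{j+1,j+2\}$ with $j'\le2k$. There is a linked automaton of size $O(|P|)$ that $N_j$-accepts a $j'$-correct word iff its length differs from $N_{j'}$.*

*Proof.* Write $N=N_j$, $M=N_{j+1}$ and $Q=N_{j+2}$, and let the input have positions $0,\dots,m-1$. If $t_j$ ticks fewer than twice, then $m<2N\le M$ and the automaton accepts. Otherwise $m>N$, and the first two ticks delimit a full block of $N$ positions.

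In the latter case, the automaton can run the $M$-clock from any position $i$ that it chooses. It guesses two $N$-periodic tracks $z$ and $t$, each with exactly one 1 in that full block. Each track then marks exactly one residue class modulo $N$. It checks that $z(i)=1$ and that $z(p+1)=t(p)$ for all $p<m-1$. Since $m>N$, these checks pass exactly when $z$ marks the class of $i$ and $t$ marks the class of $i-1$. From $i$ onwards, $t$ is then the $N$-clock from $i$. The automaton now guesses and checks the tracks of Lemma 5.4, with a flag restricting the comparisons to positions from $i$ onwards. This yields the $M$-clock from $i$.

For $j'=j+1$, the automaton runs the $M$-clock from 0. It accepts unless the first tick falls on the last position.

For $j'=j+2$, it accepts if one of the following holds:

- (a) $t_{j+2}$ does not tick exactly once;
- (b) $M$ does not divide $m$;
- (c) $M$ divides $m$, and $b_{j+2}(i)\ne b^+_{j+2}(m-M+i)$ for some $i<M$.

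The $M$-clock from 0 decides divisibility and identifies the positions $i<M$. For (c), a second $M$-clock is run from the guessed position $i$. The last input position at which one of its blocks begins is $m-M+i$.

To see that this is correct, suppose that $M$ divides $m$. Let the input agree with the ruler from position $x=\ell M+h$, where $0\le h<M$. On the ruler, $b^+_{j+2}(p)=b_{j+2}(p+M)$. So (c) fails iff the factors of $b_{j+2}$ of length $M$ starting at $x$ and at $x+m$ coincide.

The first of these factors consists of bits $h,\dots,M-1$ of $\ell$, followed by bits $0,\dots,h-1$ of $\ell+1$. For fixed $h$, it determines $\ell\bmod2^M$ and is determined by it. Thus (c) fails iff $Q$ divides $m$. In that case $t_{j+2}$ ticks $m/Q$ times. All three conditions therefore fail exactly when $m=Q$. ∎

The next lemma complements a linked automaton with a single use of $\Rightarrow$.

**Lemma 5.7.** *Suppose that $E$ measures level $j$, and let $j'\in\{j+1,j+2\}$ with $j'\le2k$. Then some type $T$ measures level $j'$. Its effect is propositional, and its precondition contains types only within the program $E$ of positive subformulas $\forall E.\varphi$.*

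*Proof.* Take the automaton of Lemma 5.6, and regard its states $q$ and transitions $\tau$ as atomic formulas. Let $\chi$ be the conjunction of all formulas

$$q\to\forall a.\bigvee\{\tau\mid\tau\text{ leaves }q\text{ with letter }a\},\qquad\tau\to\Big(\mathrm{target}(\tau)\wedge\forall E.\bigwedge_{(\tau,\tau')\notin D}\neg\tau'\Big).$$

Define

$$T=\Big(\forall P^*.\chi\;\wedge\bigvee_{q\text{ initial}}q\Big)\;\Rightarrow\bigvee_{q\text{ not accepting}}q.$$

Let $u$ be $j'$-correct. Suppose that, in some concrete model, a path $w_0,\dots,w_m$ labelled $u$ starts in the precondition and ends outside the effect. Using $\chi$, we successively choose transitions $\tau_p$, true at $w_{p+1}$, that form a run on $u$. The last state of this run is true at $w_m$, so it is accepting. By (M1) for $E$, we have $(\tau_p,\tau_{p+N_j})\in D$ wherever both are defined. Hence $u$ is $N_j$-accepted, and $m\ne N_{j'}$. This proves (M1) for $T$.

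Conversely, let $u$ have length different from $N_{j'}$, and take a run that $N_j$-accepts it. Form a single path labelled $u$. Make only the first state of the run true at $w_0$, and only $\tau_p$ and its target true at $w_{p+1}$. This path is a component of $\mathcal U$. By (M2) for $E$, it satisfies $\chi$ everywhere. It starts in the precondition and ends outside the effect, so $u\notin L(T)$ in $\mathcal U$. This proves (M2) for $T$. ∎

Starting from $E_0$, we obtain both $E_{2i+1}$ and $E_{2i+2}$ from $E_{2i}$ by Lemma 5.7. For $j\le2k$, the program $E_j$ measures level $j$, has depth $\lceil j/2\rceil$, and has length at most $2^{O(k^2)}n$. If $E_j$ occurs negatively, then so do all the types inside it.

**Theorem 5.8.** *For each fixed $k\ge1$, satisfiability of tame formulas of depth at most $k$ in concrete models is $(2k+1)$-ExpTime-complete. For all tame formulas it is Tower-complete. The lower bounds hold without capability statements and without positive occurrences of types.*

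*Proof.* The upper bounds are in Theorem 5.3. For the lower bounds, consider an alternating machine with an input of length at most $n$, all of whose computations halt within space $N_{2k}$. We may assume that the initial configuration is existential and that every configuration has successors numbered 0 and 1. Halting configurations are their own successors.

Let $\mathcal B$ be an automaton without acceptance condition whose transitions $\tau$ carry a letter $a_\tau\in P$, two configuration symbols $\gamma,\gamma^+$, and a bit $d$. It is deterministic on these tuples and checks the following.

- The track $t_0$ is the $n$-clock from 0, and each $(t_j,b_{j+1},b^+_{j+1},t_{j+1})$ counts from 0.
- In each block of $t_{2k}$, the bit $d$ is constant and $\gamma^+$ spells successor $d$ of the configuration spelled by $\gamma$.
- In the first block, $\gamma$ spells the initial configuration. No rejecting state ever occurs.

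For a fixed machine, $\mathcal B$ has size $2^{O(k)}\mathrm{poly}(n)$. We let its state record whether a block has just ended in which $\gamma^+$ was universal, and call such states *branching*. For a non-branching state $q$, the only *choice set* is the set of all transitions leaving $q$. For a branching state, we split that set into two choice sets according to $d$.

For $j<2k$, let $(\tau,\tau')\in D_j$ mean that the bit $b^+_{j+1}$ of $\tau$ equals the bit $b_{j+1}$ of $\tau'$. Define $D_{2k}$ in the same way from $\gamma^+$ and $\gamma$. Let $\chi'$ be the conjunction of the formulas

$$q\to\bigvee_{\tau\in Z}\exists a_\tau.\tau,\qquad\tau\to\Big(\mathrm{target}(\tau)\wedge\bigwedge_{j\le2k}\forall E_j.\bigwedge_{(\tau,\tau')\notin D_j}\neg\tau'\Big),$$

for all states $q$, all choice sets $Z$ of $q$, and all transitions $\tau$. With $q_0$ the initial state, put $\xi=q_0\wedge\forall P^*.\chi'$. This formula has depth $k$, and all its types occur negatively.

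Suppose that $\xi$ has a model. Following one witness for each choice set, we build a tree whose branches are infinite paths of the model, each carrying a run of $\mathcal B$. On every branch, the tracks of index at most $j$ are those of the ruler, by induction on $j$. Indeed, $\mathcal B$ checks this for $j=0$. If it holds for $j<2k$, then (M1) enforces $D_j$ at distance $N_j$, and Lemma 5.4 gives it for $j+1$.

By (M1) once more, $D_{2k}$ holds at distance $N_{2k}$. So every branch spells a computation without a rejecting configuration. The tree contains both successors of each of its universal configurations, and hence the machine accepts.

Conversely, suppose that the machine accepts. Write out an accepting computation tree cell by cell, repeating halting configurations forever, and label every branch with the ruler. Label the nodes with the transitions and states of $\mathcal B$ as in Lemma 5.7. Determinism makes these labels agree on common prefixes of branches. The tree is a component of $\mathcal U$, and by (M2) its root satisfies $\xi$.

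The formula $\xi$ is computable in time $2^{O(k^2)}\mathrm{poly}(n)$. For fixed $k$, (F4) gives $(2k+1)$-ExpTime-hardness. If $k$ is an elementary function of the input length, the reduction is elementary, which gives Tower-hardness. ∎

Since every formula of depth at most one is tame, we obtain the following.

**Corollary 5.9.** *Satisfiability in concrete models is 3-ExpTime-complete for formulas without nested types.*

## 6 Conclusions and Further Work

The ExpTime bound for τPDL depends on which processes its types may contain. When types contain only sequences of atomic actions, one existentially used type of depth two is enough to make satisfiability undecidable. When all existentially used types are flat, types can be replaced by regular languages, and each level of nesting costs exactly two exponentials. For propositional preconditions and effects, the concrete semantics has the same complexity as the standard one.

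Our upper bounds use atomic programs that the input does not mention, as befits services with private actions. They do not cover a fixed finite set of actions, all of which may be named. It also remains to find a natural proof system for the iteration-free fragment, whose valid formulas are recursively enumerable by Theorem 3.3. Finally, Proposition 3.4 leaves open which classes of modal tests, when allowed inside processes, restore decidability.
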